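# Tight Lower Bounds for StableOpt in Adversarially Robust Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study StableOpt, the algorithm of Bogunovic, Scarlett, Jegelka and Cevher for Gaussian process (GP) optimization when an adversary may move the returned point. For the Matérn-$\nu$ kernel in dimension $p$, its regret guarantee is polynomially worse than the minimax rate, and is vacuous when $\nu\le p/2$. We show that the algorithm really incurs this loss. For every $\nu>p/2$, we construct a fixed domain with Euclidean perturbations on which the worst-case regret after $T$ rounds has order $T^{-\frac{2\nu-p}{2(2\nu+p)}}$, matching the guarantee up to a constant factor. For $\nu<p/2$, we show that the algorithm fails to converge even on the unit cube. The main ingredient is a set on which no sampling design can make the posterior variance both small and nearly constant.

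## 1 Introduction

In adversarially robust GP optimization, one uses noisy evaluations of an unknown function to find a point whose whole neighborhood has high values. Bogunovic et al. [3] introduced this problem together with the StableOpt algorithm. They bounded its regret by $O(\sqrt{\beta_T\gamma_T/T})$, where $\gamma_T$ is the maximum information gain and $\beta_T\asymp\gamma_T$ is the exploration parameter. For the Matérn kernel, this is far from their algorithm-independent lower bound.

Other algorithms are now known to approach that lower bound. This leaves open whether a better analysis could do the same for StableOpt. In this paper, we show that its guarantee cannot be improved by more than a constant factor.

**Related work.** Cai and Scarlett [5] strengthened the lower bound of [3], showing that regret $\eta$ requires $\Omega(\eta^{-(2\nu+p)/\nu})$ samples even at a moderate success probability. The upper bound they record is $\tilde O(\eta^{-2(2\nu+p)/(2\nu-p)})$, valid only for $\nu>p/2$. Ma, Chen and Scarlett [9] attain the minimax rate up to logarithmic factors using an elimination algorithm. StableOpt with finitely many independent arms is studied in [15].

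Whether the extra factor $\sqrt{\gamma_T}$ in such guarantees is necessary has been studied for confidence intervals [8, 13] and for GP-UCB [11], where a growing regularizer reduces it [17]. The work closest to ours is that of Wang and Zhang [14]. They bound the *cumulative* regret of GP-UCB from below by $\Omega(T^{\frac{\nu+p}{2\nu+p}}L_T^{\frac{\nu}{2\nu+p}})$, where $L_T$ is the product of the exploration parameter and the regularizer. They assume that the confidence bounds hold with a margin. Our bounds concern the *reported point*, for which exploration is not itself penalized. They match the upper bound, and our three theorems need no margin assumption. For inconsistency of a different algorithm, expected improvement, see [18].

**Contributions.**

- We determine the worst-case sample complexity of StableOpt for $\nu>p/2$ to be $\Theta(\eta^{-2(2\nu+p)/(2\nu-p)})$. For the Matérn-$5/2$ kernel in dimension four, this is $\eta^{-18}$, against a minimax rate of $\eta^{-3.6}$.
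- For $\nu<p/2$, we prove non-convergence on $[0,1]^p$ for every perturbation radius in $(0,\frac12)$.
- We obtain a corresponding lower bound for the second reporting rule used in [3], and give a domain on which no reporting rule can make the algorithm optimal.

## 2 Problem Setup

**Model.** Let $D\subset\mathbb R^p$ be compact, and let $k$ be the Matérn kernel with smoothness $\nu$, any fixed length-scale, and $k(x,x)=1$. The unknown function lies in the RKHS ball $\mathcal F_k(B)=\{f:\|f\|_k\le B\}$. Sampling $x_t\in D$ yields $y_t=f(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write $\mu_t$, $k_t$ and $\sigma_t^2$ for the GP posterior mean, covariance and variance after $t$ samples. With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$, set
$$\gamma_t=\max_{x_1,\dots,x_t\in D}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_t),\qquad \alpha=\frac{p}{2\nu+p}.$$

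**Optimization goal.** Let $S(x)=\{x'\in D:\|x-x'\|_2\le\epsilon\}$. The $\epsilon$-regret of $x$ is
$$r_\epsilon(x)=\max_{x'\in D}\min_{S(x')}f-\min_{S(x)}f .$$

**The algorithm.** Define $\omega_t=\beta_{t+1}^{1/2}\sigma_t$, $\mathrm{ucb}_t=\mu_t+\omega_t$ and $\mathrm{lcb}_t=\mu_t-\omega_t$. In round $t$, StableOpt *selects* $\tilde x_t$ and *samples* $x_t$, where
$$\tilde x_t\in\arg\max_{x\in D}\min_{S(x)}\mathrm{ucb}_{t-1},\qquad x_t\in\arg\min_{x\in S(\tilde x_t)}\mathrm{lcb}_{t-1}(x).$$
For $\xi\in(0,1)$ and a constant $\rho>0$, we take
$$\beta_t^{1/2}=B+\rho\sqrt{2\big(\gamma_{t-1}+\log(e/\xi)\big)}.\tag{1}$$
The choice in [3] is $\rho=\sigma$. Since the posterior uses the regularizer $\sigma^2$, the usual self-normalized inequality (Lemma 2 below) justifies the confidence bounds when $\rho\ge1$.

After $T$ rounds, the algorithm reports the selected point $x^{(T)}=\tilde x_t$ with the highest *score*, taking the earliest in case of ties. Two scores are used in [3]:

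- **Rule 1**, from its theory, uses $\min_{S(\tilde x_t)}\mathrm{lcb}_{t-1}$.
- **Rule 2**, from its experiments, uses $\min_{S(\tilde x_t)}\mathrm{lcb}_{T}$.

If $D$ contains a cube, then $\gamma_T\asymp T^\alpha$ (Lemma 3). Hence, for Rule 1 and $\rho\ge1$, the upper bound [3, Thm. 1] states that with probability at least $1-\xi$,
$$r_\epsilon(x^{(T)})=O\big(\sqrt{\beta_T\gamma_T/T}\big)=O\big(T^{\alpha-1/2}\big).\tag{2}$$
The minimax rate is $T^{(\alpha-1)/2}$, up to logarithmic factors.

**Why wide intervals are not enough.** If $\sigma_t$ is constant on $S(x)$, then
$$\min_{S(x)}\mathrm{lcb}_t=2\min_{S(x)}\mu_t-\min_{S(x)}\mathrm{ucb}_t .$$
The selection step tends to equalize the last term across competing points. The widths would then cancel, and the scores would rank these points by their posterior means however large $\beta_t$ is. A lower bound has to rule out this cancellation.

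## 3 Main Results

Unless stated otherwise, constants may depend on the kernel, $\sigma,B,\rho,\xi,D$ and $\epsilon$. They never depend on $t$, $T$, $f$ or the sampled points. Proofs are given in the supplementary material.

### 3.1 Matching lower bound on $\epsilon$-regret

**Theorem 1** (Lower Bound). *Fix $p\ge1$, $\nu>\frac12$ and $\rho>0$. There exist a compact set $D\subset\mathbb R^p$ containing a cube, a radius $\epsilon>0$, and constants $c,T_0>0$ with the following property. For every $T\ge T_0$, there is an $f\in\mathcal F_k(B)$ for which StableOpt satisfies*
$$r_\epsilon(x^{(T)})\ge c\min\{1,T^{\alpha-1/2}\}$$
*with probability at least $0.99$. This holds for Rule 1 if $\nu>p/2$, and for Rule 2 without further conditions.*

*If $\nu\le p/2$, then there is a single $f$ for which, with probability at least $0.99$, Rule 2 has regret at least $c$ at every $T\ge T_0$.*

Together with (2), this gives the sample complexity stated in the introduction.

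The domain offers two choices. One is a set $A$ within which the adversary moves freely. The other is a slightly worse isolated point $b$, which cannot be perturbed. The smallest posterior variance on $A$ determines when $A$ is selected, while the largest determines its score. We make these differ by a constant factor by including copies of
$$G=\{0\}\cup\big\{2^{-i}(1+s\theta)\,\mathbf e_1:\ i\ge1,\ s\in\{-1,0,1\}\big\}.$$

**Lemma 1** (Uneven Variance). *Let $\nu>\frac12$. There exist $\theta\in(0,\frac1{16}]$ and $\kappa,v_0\in(0,1)$, depending only on the kernel, such that the following holds. If every sample lies in $G$ or at distance at least $1$ from $G$, and $\max_G\sigma_t^2\le v_0$, then*
$$\min_G\sigma_t\le(1-\kappa)\max_G\sigma_t .$$

The lemma holds for every design, so we need not track where StableOpt samples within $A$. In its proof, three nearby points of $G$ form an obtuse triangle in the posterior metric. Equal variances would place the circumcenter inside this triangle, which is impossible. The threshold $\nu=\frac12$ parallels a classical fact [2]: on an interval, the energy $\iint|x-y|^{2\nu}$ is maximized by a measure on the endpoints once $2\nu>1$.

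### 3.2 Non-convergence on the unit cube

For rougher kernels, no special domain is required.

**Theorem 2** (Non-Convergence). *Let $D=[0,1]^p$, $\epsilon\in(0,\frac12)$, $0<\nu<p/2$ and $\rho\ge1$. There exist $f\in\mathcal F_k(B)$ and $c,T_0>0$ such that, with probability at least $\frac25$, StableOpt with Rule 1 has $r_\epsilon(x^{(T)})\ge c$ for all $T\ge T_0$.*

This is the setting of the lower bound in [3], and it includes the Matérn-$5/2$ kernel for $p\ge6$. We show that the scores tend to $-\infty$, so that the report stops changing after a bounded number of rounds.

## 4 Variations

**Robust group identification.** The instance in Theorem 1 is a partition into the two groups $A$ and $\{b\}$. The guarantee for group identification in [3, Sec. 4] is therefore tight already for two groups.

**Smaller exploration parameters.** Let $\nu>\frac12$, and replace (1) by a non-decreasing sequence $\beta_t\asymp t^a$ with $0\le a<1-\alpha$. Our proof then gives a conditional statement, under a margin assumption like that of [14]. On the event that $|\mu_t-f|\le\frac{\kappa}{100}\omega_t$ on $D$ for all $t\le T$, Rule 1 has regret $\Omega(\sqrt{\beta_T\gamma_T/T})$ on our instance.

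**Arbitrary reporting rules.** One may keep the sampling steps of StableOpt and process the data differently. On some domains, this still loses a polynomial factor.

**Theorem 3** (Arbitrary Reporting). *For every $p\ge1$ and $\nu,\rho>0$, there exist a compact $D\subset\mathbb R^p$ and $\epsilon,c>0$ such that:*

1. *Some algorithm has expected $\epsilon$-regret $O(T^{-1/2})$ for all $f\in\mathcal F_k(B)$.*
2. *For every $T$ and every rule that reports a point based on the first $T$ rounds of StableOpt, some $f\in\mathcal F_k(B)$ gives regret at least $cT^{-\nu/(2\nu+p)}$ with probability at least $\frac25$.*

## 5 Conclusion

We have shown that the guarantee of [3] is the true worst-case rate of StableOpt for Matérn kernels with $\nu>p/2$, and that the algorithm can fail to converge when $\nu<p/2$.

The matching rate is proved on a specially constructed domain. We do not know whether Euclidean balls in the unit cube also attain it. Rule 1 at $\nu=p/2$ remains open, and our theorems do not cover the constant $\beta_t$ used in the experiments of [3].

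---

# Supplementary Material

## A Preliminaries

We work in the RKHS of $k$ on $\mathbb R^p$, extending $f$ without increasing its norm. Let $r=\nu+p/2$. The kernel has spectral density $\Lambda(\lambda)=c_k(c_k'+|\lambda|^2)^{-r}$. Writing $\phi(x)=\int e^{i\lambda\cdot x}\hat\phi(\lambda)\,d\lambda$, we have $\|\phi\|_k^2=\int|\hat\phi|^2/\Lambda$, so $\|\cdot\|_k$ is equivalent to the norm of the Sobolev space $H^r$ [16]. We use two standard consequences.

- **Scaling** (as in [4, 10]). For fixed $\varphi\in C_c^\infty$ and $h\le1$, we have $\|\varphi((\cdot-x)/h)\|_k\lesssim h^{-\nu}$.
- **Polynomial approximation** ([7] and Sobolev embedding). On a cube of side $h$, there is a polynomial $P$ of degree less than $r$ with $|\phi-P|\lesssim h^\nu\|\phi\|_k$. If $\nu'\in(1,2)$ and $\nu'\le\nu$, then the $(\nu'-1)$-Hölder seminorm of $\nabla(\phi-P)$ is also $O(h^{\nu-\nu'}\|\phi\|_k)$.

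The posterior covariance $k_t$ is the reproducing kernel of the inner product
$$\langle\phi,\psi\rangle_t=\langle\phi,\psi\rangle_k+\sigma^{-2}\sum_{i\le t}\phi(x_i)\psi(x_i).$$
In particular, $\sigma_t(x)=\sup_{\phi\neq0}|\phi(x)|/\|\phi\|_t$. By the normal equations of kernel ridge regression, the error $g_t=\mu_t-f$ satisfies
$$\langle g_t,\phi\rangle_t=\sigma^{-2}\sum_{i\le t}z_i\phi(x_i)-\langle f,\phi\rangle_k\qquad\text{for all }\phi.\tag{3}$$

**Lemma 2** ([1]; see also [6, 17]). *For any adaptive sampling rule and any $\xi'\in(0,1)$, with probability at least $1-\xi'$,*
$$\sup_{\|\phi\|_t\le1}\ \sigma^{-2}\sum_{i\le t}z_i\phi(x_i)\le\sqrt{2\gamma_t+2\log(1/\xi')}\qquad\text{for all }t\ge0.$$

Set $C_\rho=3/\min\{1,\rho\}$. By (3) and Lemma 2, with probability at least $0.995$,
$$\|g_t\|_t\le B+\sqrt{2\gamma_t+2\log200}\le C_\rho\,\beta_{t+1}^{1/2}\qquad\text{for all }t\ge0.\tag{4}$$

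The order of $\gamma_t$ is well known up to logarithmic factors [10, 12]. We include a proof because we need it up to constants.

**Lemma 3.** *(i) For any cube $Q$ and any $t$ samples, $\max_Q\sigma_t^2\gtrsim(t+1)^{\alpha-1}$, with a constant that depends on $Q$ only through its side length. (ii) If $D$ contains a cube, then $\gamma_t\asymp t^\alpha$, and hence $\beta_t\asymp t^\alpha$.*

*Proof.* (i) Divide $Q$ into subcubes of side $h\asymp(t+1)^{-1/(2r)}$. One of them has $O(th^p)$ samples in its interior. A bump $\phi$ of height one supported there satisfies $\|\phi\|_t^2\lesssim h^{-2\nu}+th^p\lesssim(t+1)^{1-\alpha}$.

(ii) The information gain of a design equals $\frac12\sum_i\log(1+\sigma^{-2}\sigma_{i-1}^2(x_i))$ [11]. Sampling a point of maximum variance in each round and applying (i) gives $\gamma_t\gtrsim t^\alpha$.

For the upper bound, divide a cube containing $D$ into $2^{jp}$ equal subcubes. In each, take a scaled copy of a fixed grid that determines polynomials of degree less than $r$, and repeat every node $\lceil2^{2\nu j}\rceil$ times. This design $X_j$ has $O(2^{2rj})$ points. A function of unit posterior norm is $O(2^{-\nu j})$ at the nodes, and hence on the whole cube by polynomial approximation. Thus the posterior variance given $X_j$ is $O(2^{-2\nu j})$.

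It follows that $X_0,\dots,X_j$, followed by any $t$ points of $D$, have information gain
$$O\Big(\sum_{i\le j}2^{2ri}2^{-2\nu i}+t2^{-2\nu j}\Big)=O(2^{pj}+t2^{-2\nu j}).$$
Removing points cannot increase the gain, so choosing $2^{2rj}\asymp t$ completes the proof. ∎

The next lemma controls the noise under adaptive sampling. It implies that the error cannot be comparable to the confidence width in many separate regions at once.

**Lemma 4.** *Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, and let $\chi_1,\dots,\chi_K$ be translates of $\chi$ with disjoint supports. Then*
$$\sum_{j=1}^K\|\chi_j\phi\|_t^2\le C_\chi\|\phi\|_t^2,$$
*where $C_\chi$ depends only on $\chi$ and the kernel.*

*Proof.* By the Leibniz rule, the map $\phi\mapsto(\chi_j\phi)_j$ is bounded from $H^m$ to $\ell_2(H^m)$ for each integer $m\ge0$, uniformly in $K$. Interpolation gives the same for $H^r$. The sample terms are controlled by $\sum_j\chi_j^2\le1$. ∎

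## B Proofs of Main Results

### B.1 Proof of Lemma 1 (uneven variance)

In this proof, implied constants depend only on the kernel, and not on $\theta$. Let $v=\max_G\sigma_t^2$. We will choose a scale $\ell=2^{-i}$ with $i\ge1$. Set $a=\theta\ell$, and for $s\in\{-1,0,1\}$ define
$$q_s=(\ell+sa)\mathbf e_1,\qquad u_s=k_t(q_s,\cdot),\qquad n_s=\sigma^{-2}\,\#\{j\le t:x_j=q_s\}.$$
Then $\|u_s\|_t^2=\sigma_t^2(q_s)$. The only samples within distance $\ell/4$ of $q_0$ are those at the three points $q_s$.

If some $\sigma_t^2(q_s)$ is below $v/2$, we are done. Otherwise, since $\sigma_t^2(q_s)\le1/n_s$,
$$n:=n_-+n_0+n_+\le6/v.\tag{5}$$

#### B.1.1 An obtuse triangle

Let $w_\pm=u_\pm-u_0$. We claim that there is a constant $c_1\in(0,1]$ with the following property. For every $\zeta>0$, if $\theta$ is small enough and $v\le v_0(\theta)$, then $\ell$ can be chosen so that (5) implies
$$-\langle w_+,w_-\rangle_t\ge c_1v\qquad\text{and}\qquad\sqrt v\,\ell^{-\nu}\le\zeta.\tag{6}$$
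Define $d=\frac12(u_+-u_-)$ and $m=\frac12(u_++u_-)-u_0$. These represent a first and a second difference, and
$$-\langle w_+,w_-\rangle_t=\|d\|_t^2-\|m\|_t^2 .$$

**The case $\nu>1$.** Choose $\ell$ with $2^{-2\nu}v<\theta^2\ell^{2\nu}\le v$, so that $\sqrt v\,\ell^{-\nu}\lesssim\theta$. Let $\chi_\ell$ be a scaled copy of a fixed smooth cutoff, equal to one within distance $\ell/16$ of $q_0$ and supported within distance $\ell/4$.

The function $\phi(x)=\chi_\ell(x)(x\cdot\mathbf e_1-\ell)/a$ has $\langle d,\phi\rangle_t=1$. By scaling and (5), $\|\phi\|_t^2\lesssim\theta^{-2}\ell^{-2\nu}+n\lesssim1/v$. Hence $\|d\|_t^2\gtrsim v$.

To bound $\|m\|_t$, take any $\phi$ with $\|\phi\|_t\le1$, and let $P$ approximate it on $[-2\ell,2\ell]^p$. At the points $2^{-j}\ell\,\mathbf e_1\in G$, $0\le j\le\lceil r\rceil$, we have $|P|\lesssim\sqrt v+\ell^\nu\lesssim\ell^\nu$. The univariate polynomial $y\mapsto P(y\ell\,\mathbf e_1)$ therefore has coefficients of size $O(\ell^\nu)$, and the second difference of $P$ is $O(\theta^2\ell^\nu)$. With $\nu'=\min\{\nu,\frac32\}$, the second difference of $\phi-P$ is $O(\theta^{\nu'}\ell^\nu)$. Thus $\|m\|_t\lesssim\theta^{\nu'-1}\sqrt v$, and (6) follows for small $\theta$.

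**The case $\frac12<\nu\le1$.** Define
$$V_d=c_k\int\frac{\sin^2\lambda_1}{|\lambda|^{2r}}\,d\lambda,\qquad V_m=c_k\int\frac{(1-\cos\lambda_1)^2}{|\lambda|^{2r}}\,d\lambda<\infty .$$
If $\nu=1$, then $V_d=\infty$. If $\nu<1$, let $J=c_k\int(1-\cos\lambda_1)|\lambda|^{-2r}d\lambda$. The identities $\sin^2y=\frac12(1-\cos2y)$ and $(1-\cos y)^2=2(1-\cos y)-\sin^2y$ give
$$V_d=2^{2\nu-1}J,\qquad V_m=(2-2^{2\nu-1})J.$$
In both cases, $V_d>V_m$. Since posterior variance is at most prior variance, and $\Lambda(\lambda)\le c_k|\lambda|^{-2r}$, we have $\|m\|_t^2\le V_ma^{2\nu}$.

Let $|\varphi|_*^2=c_k^{-1}\int|\lambda|^{2r}|\hat\varphi|^2$. By Cauchy–Schwarz and density,
$$\sup_{\varphi\in C_c^\infty}\frac{(\varphi(\mathbf e_1)-\varphi(-\mathbf e_1))^2}{4|\varphi|_*^2}=V_d .$$
We may therefore fix $\varphi\in C_c^\infty$ with $\varphi(\mathbf e_1)-\varphi(-\mathbf e_1)=2$, and then $\tau>0$, such that
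$$V':=\big(|\varphi|_*^2+\tau+6\tau\|\varphi\|_\infty^2\big)^{-1}>V_m .$$

Choose $\ell$ with $2^{-2\nu}\tau v<a^{2\nu}\le\tau v$, so that $\sqrt v\,\ell^{-\nu}\lesssim\theta^\nu$. For small $\theta$, the function $\phi=\varphi((\cdot-q_0)/a)$ is supported within distance $\ell/4$ of $q_0$. Moreover, $a^{2\nu}\|\phi\|_k^2\to|\varphi|_*^2$ as $a\to0$. For small $v$, (5) then gives $\|\phi\|_t^2\le a^{-2\nu}/V'$. Since $\langle d,\phi\rangle_t=1$,
$$\|d\|_t^2-\|m\|_t^2\ge(V'-V_m)a^{2\nu}\gtrsim v,$$
which proves (6).

#### B.1.2 Comparing the three variances

Applying the reproducing property to the cutoff $\chi_\ell$ gives, for each $s$,
$$1=\langle u_s,\chi_\ell\rangle_t=\langle u_s,\chi_\ell\rangle_k+\sum_{s'}n_{s'}\langle u_s,u_{s'}\rangle_t .$$
The first term on the right is $O(\sqrt v\,\ell^{-\nu})$. Choose $\zeta$ in (6) so that its absolute value is at most $\zeta':=c_1^2/64$. Since $|\langle u_s,u_{s'}\rangle_t|\le v$, it follows that $n\ge1/(2v)$. With $\pi_s=n_s/n$ and $\bar u=\sum_s\pi_su_s$, we obtain
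$$|\langle u_s,\bar u\rangle_t-1/n|\le2\zeta'v\qquad\text{for each }s.\tag{7}$$

By symmetry, assume $\pi_+\le\pi_-$, so that $\pi_+\le\frac12$. From (6) and $\|w_-\|_t^2\le4v$, we have $\|w_+\|_t^2\ge c_1^2v/4$. Since $\bar u-u_0=\pi_+w_++\pi_-w_-$,
$$\begin{aligned}\|u_+-\bar u\|_t^2-\|u_0-\bar u\|_t^2&=(1-2\pi_+)\|w_+\|_t^2-2\pi_-\langle w_+,w_-\rangle_t\\&\ge(1-2\pi_++2\pi_-)\,c_1^2v/4\ \ge\ c_1^2v/4 .\end{aligned}$$
Expanding the left-hand side and using (7) yields
$$\sigma_t^2(q_+)-\sigma_t^2(q_0)\ge(c_1^2/4-8\zeta')v=c_1^2v/8 .$$
The lemma follows with $\kappa=c_1^2/16$. ∎

### B.2 Proof of Theorem 1 (lower bound)

#### B.2.1 Construction

Take $G,\kappa,v_0$ from Lemma 1, and let $\delta=\kappa/100$. Define
$$A_j=6j\mathbf e_1+\big(G\cup([2,3]\times[0,1]^{p-1})\big),\qquad A=\bigcup_{j=1}^KA_j .$$
Fix a cutoff $\chi$ that equals one on $[0,3]\times[0,1]^{p-1}$ and is supported within distance one of this box. Let $\chi_j=\chi(\cdot-6j\mathbf e_1)$, and choose $K\ge4C_\chi C_\rho^2/\delta^2$.

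For $x\in A_j$, we have $|\phi(x)|\le\sigma_t(x)\|\chi_j\phi\|_t$. Averaging over $j$ in Lemma 4 therefore shows that, for any four functions $\phi_i$ and times $t_i$, there is a single index $j$ with
$$|\phi_i|\le\frac{\delta}{C_\rho}\|\phi_i\|_{t_i}\,\sigma_{t_i}\quad\text{on }A_j,\qquad i=1,\dots,4.\tag{8}$$

Let $\epsilon=\operatorname{diam}A$ and $D=A\cup\{b\}$, where $b$ is at distance greater than $\epsilon$ from $A$. Then $S(x)=A$ for $x\in A$, and $S(b)=\{b\}$. If $b$ is far enough away, multiplying $k(b,\cdot)$ by a wide cutoff gives a function $\phi_b$ with
$$\phi_b(b)=1,\qquad\phi_b=0\text{ on }A,\qquad\|\phi_b-k(b,\cdot)\|_k\le\frac{\delta}{4C_\rho}.$$
This fixes $D$.

Write $M_{t,j}=\max_{A_j}\sigma_t$. By Lemma 3,
$$M_{t,j}\gtrsim(t+1)^{(\alpha-1)/2},\qquad\beta_{t+1}^{1/2}M_{t,j}\gtrsim(t+1)^{\alpha-1/2}.\tag{9}$$
Let $f=-\eta\phi_b$, where $\eta=c\min\{1,T^{\alpha-1/2}\}$. For small enough $c$, we have $\|f\|_k\le B$ and
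$$\eta\le\delta\beta_{t+1}^{1/2}M_{t,j}\qquad\text{for all }t\le T\text{ and all }j.\tag{10}$$
Since $r_\epsilon(b)=\eta$, it suffices to show that $b$ is reported.

#### B.2.2 Confidence bounds at $b$

Let $N_t$ be $\sigma^{-2}$ times the number of samples at $b$ up to time $t$, and let $Z_t$ be the sum of their noise terms. Testing with $\phi_b$ gives the first inequality below, and discarding the samples in $A$ gives the second:
$$(1-\delta)(1+N_t)^{-1/2}\le\sigma_t(b)\le(1+N_t)^{-1/2}.\tag{11}$$

The noise terms at successive visits to $b$ are i.i.d. By a union bound, with probability at least $0.995$, we have $\sigma^{-2}|Z_t|\lesssim\sqrt{N_t\log(t+2)}$ for all $t$. From now on, we assume this event and (4). Together they have probability at least $0.99$.

Substituting $\phi=\phi_b$ into (3) gives
$$(1+N_t)|g_t(b)|\le\sigma^{-2}|Z_t|+2B+\tfrac\delta4\beta_{t+1}^{1/2}.$$
Since $\beta_t$ grows polynomially, there is a constant $t_1$ such that
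$$|g_t(b)|\le\delta\,\omega_t(b)\qquad\text{for all }t\ge t_1.\tag{12}$$

#### B.2.3 Confidence bounds on $A$

Call $j$ *good at time $t$* if $|g_t|\le\delta\omega_t$ on $A_j$. By (4) and (8), a good index exists at every time. For such an index,
$$L_t:=\min_A\mathrm{lcb}_t\le-(1-\delta)\beta_{t+1}^{1/2}M_{t,j}.\tag{13}$$

Suppose in addition that $t_1\le t<T$, that $M_{t,j}^2\le v_0$, and that a point of $A$ is selected in round $t+1$. Then (12), the selection rule and Lemma 1 give
$$-\eta+(1-\delta)\omega_t(b)\le\mathrm{ucb}_t(b)\le\min_A\mathrm{ucb}_t\le(1+\delta)(1-\kappa)\beta_{t+1}^{1/2}M_{t,j}.$$
Using (10), we deduce the key inequality
$$\sigma_t(b)\le(1-\kappa/2)M_{t,j}.\tag{14}$$

We also need one round with a narrow confidence interval. Since $\sum_{t<T}\sigma_t^2(x_{t+1})\lesssim\gamma_T$ [11], some round $t+1\in(T/2,T]$ has $\sigma_t(x_{t+1})\lesssim T^{(\alpha-1)/2}$. By (4), $|g_t|\le C_\rho\omega_t$ everywhere, so in this round
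$$\mathrm{lcb}_t(x_{t+1})\ge-O(T^{\alpha-1/2}),\qquad\mathrm{ucb}_t(b)\le\mathrm{ucb}_t(x_{t+1})\le O(T^{\alpha-1/2}).\tag{15}$$
For large $T$, the second bound and (12) imply
$$\sigma_T(b)\le\sigma_t(b)\lesssim T^{(\alpha-1)/2}.\tag{16}$$

#### B.2.4 Analysis of Rule 1

Here $\alpha<\frac12$. Suppose that the reported point lies in $A$ and was selected in round $s+1$, so that $L_s$ is the highest score. Let $j$ be good at time $s$.

By (15), $L_s\ge-O(T^{\alpha-1/2})$. Combining this with (9) and (13) gives $s+1\gtrsim T$, and then $M_{s,j}\lesssim T^{(\alpha-1)/2}$. Hence (14) applies at time $s$ when $T$ is large. By (11), it follows that $N_s\gtrsim T^{1-\alpha}$.

Let $s'+1\le s$ be the last round up to time $s$ in which $b$ was selected. Then $N_{s'}=N_s-\sigma^{-2}$. For large $T$, we have $s'\ge\sigma^2N_{s'}\ge t_1$, and (11) gives $\sigma_{s'}(b)\le(1+3\delta)\sigma_s(b)$. By (10), (12), (14) and the monotonicity of $\beta_t$, the score of that round satisfies
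$$\begin{aligned}\mathrm{lcb}_{s'}(b)&\ge-\big[\delta+(1+\delta)(1+3\delta)(1-\kappa/2)\big]\beta_{s+1}^{1/2}M_{s,j}\\&>-(1-\delta)\beta_{s+1}^{1/2}M_{s,j}\ \ge\ L_s .\end{aligned}$$
This is a contradiction, so $b$ is reported.

#### B.2.5 Analysis of Rule 2

By (11) and (16), $b$ has been selected at least once. Suppose that the reported point lies in $A$. Then $L_T\ge\mathrm{lcb}_T(b)\ge-O(T^{\alpha-1/2})$, by (12) and (16).

Let $s+1\le T$ be the last round in which a point of $A$ was selected. After time $s$, only $x_{s+1}$ and $b$ are sampled. Let $\phi_1,\phi_2$ be a $\langle\cdot,\cdot\rangle_s$-orthonormal basis of the span of $k_s(x_{s+1},\cdot)$ and $k_s(b,\cdot)$. Noisy observations at these two points reduce the variance by no more than exact ones, so
$$\sigma_T^2\ge\sigma_s^2-\phi_1^2-\phi_2^2 .$$

Apply (8) to $g_s,\phi_1,\phi_2$ at time $s$, and to $g_T$ at time $T$. This gives an index $j$ that is good at both times and satisfies $M_{T,j}\ge(1-\delta)M_{s,j}$. By (13) at time $T$, both of these quantities are $O(T^{(\alpha-1)/2})$. By (9), $s+1\gtrsim T$. Hence (14) applies at time $s$, and
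$$\sigma_T(b)\le\sigma_s(b)\le(1+2\delta)(1-\kappa/2)M_{T,j}.$$
Using (10), (12) and (13), we obtain
$$\mathrm{lcb}_T(b)\ge-\big[\delta+(1+\delta)(1+2\delta)(1-\kappa/2)\big]\beta_{T+1}^{1/2}M_{T,j}>L_T,$$
which is again a contradiction.

Finally, if $\nu\le p/2$, then $\eta=c$. Neither $f$ nor the event of probability $0.99$ depends on $T$, which proves the last statement of the theorem. ∎

### B.3 Proof of Theorem 2 (non-convergence)

#### B.3.1 The report stops changing

Every set $S(x)$ contains a cube of side $\epsilon/\sqrt p$. It therefore contains two cubes $Q,Q'$ of side $\epsilon/(3\sqrt p)$, separated by at least that distance. Let $\chi$ be a translate of a fixed cutoff, equal to one on $Q$ and zero on $Q'$. By Lemma 3, there are $q\in Q$ and $q'\in Q'$ at which $\sigma_t\gtrsim(t+1)^{(\alpha-1)/2}$.

Consider the unit vectors $\psi=k_t(q,\cdot)/\sigma_t(q)$ and $\psi'=k_t(q',\cdot)/\sigma_t(q')$. The reproducing property gives $\langle\psi-\psi',\chi\psi\rangle_t=1$, while $\|\chi\psi\|_t^2\le C_\chi$ by Lemma 4. Hence $\|\psi-\psi'\|_t^2\ge1/C_\chi$. By the parallelogram law, $\|\frac12(\psi+\psi')\|_t\le1-c_2$ for a constant $c_2>0$.

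On the event (4), for all $t$ larger than some constant,
$$\min\Big\{\frac{g_t(q)}{\sigma_t(q)},\frac{g_t(q')}{\sigma_t(q')}\Big\}\le\Big\langle g_t,\frac{\psi+\psi'}2\Big\rangle_t\le(1-c_2)\|g_t\|_t\le\Big(1-\frac{c_2}2\Big)\beta_{t+1}^{1/2}.$$
The last step uses the first inequality in (4), together with $\rho\ge1$ and $\gamma_t\to\infty$. Since $|f|\le B$, it follows that
$$\min_{S(x)}\mathrm{lcb}_t\le B-\Omega(t^{\alpha-1/2})\qquad\text{for all }x\in D.$$

As $\alpha>\frac12$, this eventually falls below $-\beta_1^{1/2}$, which is the score of the first round. Thus there is a constant $T_0$, independent of $f\in\mathcal F_k(B)$, such that (4) implies $x^{(T)}=x^{(T_0)}$ for all $T\ge T_0$.

#### B.3.2 Two indistinguishable functions

Let $U_1$ and $U_2$ be the disjoint open balls of radius $\frac12$ around two opposite corners of $D$. Let $\varphi_i$ be a smooth function with values in $[0,1]$, supported in $U_i$, and equal to one within distance $\epsilon$ of the corresponding corner. For small $c$, the functions $f_i=c\varphi_i$ lie in $\mathcal F_k(B)$. Under $f_i$, every point outside $U_i$ has regret $c$.

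The KL divergence between the laws of the first $T_0$ rounds under $f_1$ and $f_2$ is at most $T_0c^2/(2\sigma^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $0.01$. Hence, for some $i$, we have $x^{(T_0)}\notin U_i$ with probability at least $0.495$ under $f_i$. Intersecting this event with (4) proves the theorem. ∎

## C Details on Variations from Section 4

**Smaller exploration parameters.** On the stated event, every index $j$ is good at every time, and (12) holds with $t_1=0$. The bounds (11) are deterministic. The argument for Rule 1 then applies with the exponent $\alpha-\frac12$ replaced throughout by $(a+\alpha-1)/2<0$.

**Proof of Theorem 3.** Construct $A$ as in Section B.2.1, omitting $G$ and taking $\delta=\frac12$. Fix $x_0\in A$ and $R>2\operatorname{diam}A$, and let
$$b_{1}=x_0-R\mathbf e_1,\qquad b_2=x_0+R\mathbf e_1,\qquad D=A\cup\{b_1,b_2\},\qquad\epsilon=R+\operatorname{diam}A .$$
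Then $S(b_i)=A\cup\{b_i\}$, and $S(x)=D$ for $x\in A$.

For the first part, whichever of $b_1,b_2$ has the larger function value is optimal, and the other has regret at most $|f(b_1)-f(b_2)|$. Splitting the samples evenly between them and reporting the one with the larger empirical mean gives expected regret $O(T^{-1/2})$.

For the second part, let $f_i$ be $-\eta$ times a fixed bump that equals one at $b_i$ and vanishes on the rest of $D$, where $\eta=cT^{(\alpha-1)/2}$. Under $f_i$, every point other than $b_{3-i}$ has regret $\eta$.

Every perturbation set contains $A$, so a point $b\in\{b_1,b_2\}$ is sampled in round $t+1$ only if $\mathrm{lcb}_t(b)\le L_t$. On the event (4), this and (13) imply
$$\eta+(1+C_\rho)\omega_t(b)\ge\tfrac12\beta_{t+1}^{1/2}M_{t,j}$$
for an index $j$ that is good at time $t$. For small $c$, (9) then gives $\sigma_t^2(b)\gtrsim T^{\alpha-1}$. By the upper bound in (11), the two points are sampled at most $n_*=O(T^{1-\alpha})$ times in total, where the constant does not depend on $c$.

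Halt the run if it is about to exceed $n_*$ samples at $\{b_1,b_2\}$. Under either function, this happens with probability at most $0.005$. The KL divergence between the two halted runs is at most $n_*\eta^2/(2\sigma^2)=O(c^2)$, so their total variation distance is at most $0.01$ for small $c$. The probabilities of reporting the optimal point under $f_1$ and under $f_2$ therefore sum to at most $1.02$. One of them is at most $0.51$, which completes the proof. ∎
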